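# Using Frobenius Covers to Bound the Risk of Low-Rank Matrix Learning with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang, Dhillon and Hsieh (2018) proved a distribution-free risk bound for learning a matrix from missing and corrupted entries with noisy side information. Their proof splits the entries according to how often they are sampled, and it depends on Latała's theorem on the spectral norm of random matrices. In this paper, we give a short proof that needs neither step. We cover the nuclear norm ball by Frobenius balls of one radius, treat each ball by a second moment computation, and take a union bound. McDiarmid's inequality is the only non-elementary result that we quote. The resulting bound implies the original one term by term, and it has no logarithmic factors in the dimensions.

**Keywords:** Side information, matrix completion, nuclear norm, generalization bounds, covering numbers

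## 1. Introduction

Features of the rows and columns of a matrix can reduce the number of entries needed to learn it, even when those features are imperfect. Chiang, Dhillon and Hsieh (2018), cited below as CDH, made this precise. Given feature matrices $X$ and $Y$, they fit the observed entries by $XMY^T+N+S$, where $M$ and $N$ have bounded nuclear norm and $S$ has bounded entrywise $\ell_1$ norm. Their main result, Theorem 5, bounds the risk of this estimator under an arbitrary sampling distribution.

The difficult part of that theorem concerns $N$. With $m$ samples from an $n\times n$ matrix and the constraint $\|N\|_*\le\mathcal N$, this component must be shown to contribute only $O\big((\mathcal N\sqrt n/m)^{1/2}\big)$. Norm duality leads to the spectral norm of a random matrix, which is too large when some entries are sampled very often. Following Shamir and Shalev-Shwartz (2014), CDH remove the frequent entries and control the rest through the theorem of Latała (2005).

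Our proof uses only Euclidean geometry. If $N$ is confined to a Frobenius ball of radius $\rho$, it contributes $O(\rho/\sqrt m)$, wherever the ball is centered and however the entries are sampled. The nuclear norm ball is covered by $\exp(O(n\mathcal N^2/\rho^2))$ such balls. A union bound therefore gives a contribution of order

$$\frac1{\sqrt m}\Big(\rho+\frac{\mathcal N\sqrt n}{\rho}\Big),$$

and the best $\rho$ gives the required rate.

**Organization of the paper.** Section 2 recalls the model. Section 3 states three lemmas and the risk bound. Section 4 compares the argument with earlier ones and credits its ingredients, and Section 5 concludes. Appendix A contains the complete proofs.

The contributions are as follows:

- We prove Theorem 5 of CDH in full, without spectral norm estimates for random matrices, a splitting of the sample, or separate complexity bounds for nuclear and $\ell_1$ balls.
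- We obtain both branches of the minimum in that theorem from one inequality, with explicit constants and without the factors $\log 2n$, $\log 2d$ and $\log(2n_1n_2)$.

## 2. Learning Low-Rank Matrices with Side Information

This section fixes the setting, which is that of Section 3.1 of CDH. We write $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the nuclear, Frobenius, spectral and entrywise $\ell_1$ norms. Recall that $\|A\|_F\le\|A\|_*$ and $\|A\|_F\le\|A\|_1$.

### 2.1. Observations and Features

Fix a target $L_0\in\mathbb R^{n_1\times n_2}$ with entries of absolute value at most $C_L$. Fix a corruption matrix $S_0$, and put $T=L_0+S_0$. We observe $T$ at positions $z_\alpha=(i_\alpha,j_\alpha)$, $1\le\alpha\le m$, drawn independently from an arbitrary distribution $\mathcal D$.

The feature matrices $X\in\mathbb R^{n_1\times d_1}$ and $Y\in\mathbb R^{n_2\times d_2}$ have rows $\mathbf x_i^T$ and $\mathbf y_j^T$. Let $n=\max(n_1,n_2)$, $d=\max(d_1,d_2)$, and

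$$\mathcal X=\max_i\|\mathbf x_i\|,\qquad \mathcal Y=\max_j\|\mathbf y_j\|,\qquad \gamma=\min\Big(\frac{\min_i\|\mathbf x_i\|}{\mathcal X},\frac{\min_j\|\mathbf y_j\|}{\mathcal Y}\Big).$$

We assume $\gamma>0$, since otherwise the bound to be proved is vacuous.

### 2.2. The Model

For $\theta=(M,N,S)$, let $f_\theta(i,j)=(XMY^T+N+S)_{ij}$. The expected and empirical risks under a loss $\ell$ are

$$R_\ell(f)=\mathbb E_{z\sim\mathcal D}\,\ell(f(z),T_z),\qquad \hat R_\ell(f)=\frac1m\sum_{\alpha=1}^m\ell(f(z_\alpha),T_{z_\alpha}).$$

The estimator $f^*$ is any minimizer of $\hat R_\ell(f_\theta)$ over

$$\Theta=\{(M,N,S):\ \|M\|_*\le\mathcal M,\ \|N\|_*\le\mathcal N,\ \|S\|_1\le\mathcal S\}.\tag{1}$$

Throughout, $\ell(t,t)=0$, and $\ell$ is $L_\ell$-Lipschitz in its first argument with values in $[0,\mathcal B]$, where $L_\ell,\mathcal B>0$. The Lipschitz and range conditions are needed only on the predictions of feasible $\theta$. Nonnegativity is implicit in CDH, who use it to conclude that zero empirical risk is optimal. They also assume convexity, which we do not need.

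The radii are chosen as in equation (10) of CDH. Fix $\mu,\nu\in(0,1]$. Obtain $X_\mu$ from $X$ by setting to zero the singular values below $\mu\|X\|_2$, and define $Y_\nu$ likewise. With $\dagger$ denoting the pseudoinverse, put $\hat M=X_\mu^\dagger L_0(Y_\nu^\dagger)^T$ and

$$\mathcal M=\|\hat M\|_*,\qquad \mathcal N=\|L_0-X_\mu\hat MY_\nu^T\|_*,\qquad \mathcal S=\|S_0\|_1.\tag{2}$$

## 3. Theoretical Analysis of the Model

We first derive the generalization bound and then read off the sample complexity. The proofs are in Appendix A.

### 3.1. Generalization Bound

The first lemma treats the parameters whose $N$ lies in a given Frobenius ball. The center of the ball does not appear in the bound.

**Lemma 1 (Bound on one ball)** *Fix $A\in\mathbb R^{n_1\times n_2}$, $\rho\ge0$ and $0<\delta<1$. With probability at least $1-\delta$, every $\theta\in\Theta$ with $\|N-A\|_F\le\rho$ satisfies*

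$$R_\ell(f_\theta)\le\hat R_\ell(f_\theta)+\frac{2L_\ell(\rho+\mathcal S+\mathcal M\mathcal X\mathcal Y)}{\sqrt m}+\mathcal B\sqrt{\frac{\log(1/\delta)}{2m}}.$$

The second lemma counts the balls needed to reach every feasible $N$.

**Lemma 2 (Number of balls)** *For every $\rho>0$, the set $\{N\in\mathbb R^{n_1\times n_2}:\|N\|_*\le\mathcal N\}$ can be covered by $K$ closed Frobenius balls of radius $\rho$, where*

$$\log K\le 8(n_1+n_2)\,\mathcal N^2/\rho^2.$$

The third lemma records what the choice (2) provides.

**Lemma 3** *With the radii (2), $\hat R_\ell(f^*)=0$ for every sample, and*

$$\mathcal M\mathcal X\mathcal Y\le\frac{C_Ld^{3/2}}{\mu\nu\gamma^2}.$$

A union bound over the cover now gives the main result.

**Theorem 4** *Let the radii in (1) be given by (2), and let $0<\delta<1$. With probability at least $1-\delta$, every empirical risk minimizer $f^*$ satisfies*

$$R_\ell(f^*)\le\min\Bigg\{\frac{2L_\ell\mathcal N}{\sqrt m},\ 4\sqrt{\frac{L_\ell\mathcal B\mathcal N\sqrt{n_1+n_2}}{m}}\Bigg\}+\frac{2L_\ell\mathcal S}{\sqrt m}+\frac{2L_\ell C_Ld^{3/2}}{\mu\nu\gamma^2\sqrt m}+\mathcal B\sqrt{\frac{\log(1/\delta)}{2m}}.$$

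Each term is at most its counterpart in the original theorem, which therefore follows.

**Corollary 5 (Theorem 5 of CDH)** *Under the same conditions, with probability at least $1-\delta$,*

$$\begin{aligned}R_\ell(f^*)\le{}&\min\Bigg\{4L_\ell\mathcal N\sqrt{\frac{\log2n}{m}},\ \sqrt{36CL_\ell\mathcal B\frac{\mathcal N(\sqrt{n_1}+\sqrt{n_2})}{m}}\Bigg\}+2L_\ell\mathcal S\sqrt{\frac{2\log(2n_1n_2)}{m}}\\&+\frac{4L_\ell C_Ld^2}{\mu^2\nu^2\gamma^2}\sqrt{\frac{\log2d}{m}}+\mathcal B\sqrt{\frac{\log(1/\delta)}{2m}}.\end{aligned}$$

*This holds for every $C\ge4/9$, and in particular for the universal constant $C$ used by CDH.*

### 3.2. Sample Complexity

Regard $L_\ell,\mathcal B,C_L,d,\mu,\nu,\gamma$ and $\delta$ as constants. By Theorem 4, the risk is at most $\epsilon$ after

$$O\Big(\frac{1+\min(\mathcal N^2,\mathcal N\sqrt n)+\mathcal S^2}{\epsilon^2}\Big)$$

samples. The corresponding count in Corollary 8 of CDH has $\mathcal N^2\log n$ and $\mathcal S^2\log n$ in place of $\mathcal N^2$ and $\mathcal S^2$. Matrix completion is the case $\mathcal S=0$.

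## 4. Related Work

The distribution-free rate for nuclear norm matrix completion with a bounded loss is due to Shamir and Shalev-Shwartz (2014). Chiang et al. (2015) extended their argument to noisy side information, and CDH added corruption. The proof of CDH and ours share the standard steps of bounded differences, symmetrization and contraction (Ledoux and Talagrand, 1991; Bartlett and Mendelson, 2002; Meir and Zhang, 2003). Table 1 lists what each needs beyond those steps.

| Part of the bound | Proof of CDH | Present proof |
|---|---|---|
| Feature term and first branch of the minimum | Quoted Rademacher bound for nuclear norm balls (their Lemma 9) | Second moment |
| Corruption term | Quoted Rademacher bound for $\ell_1$ balls (their Lemma 10) | The same computation |
| Second branch of the minimum | Splitting by sampling frequency, and Lemmas 10 and 11 of Shamir and Shalev-Shwartz (2014), the latter resting on Latała's theorem | The same computation, Lemma 2 and a union bound |

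Table 1: Ingredients of the two proofs.

Related distribution-free analyses lose logarithmic factors, so their stated bounds do not yield the second branch of Corollary 5. Foygel et al. (2011) treat weighted nuclear norms using matrix concentration. Ledent et al. (2021) obtain sample complexity $\tilde O(d^{3/2}\sqrt r)$ for inductive matrix completion at rank $r$. Ledent and Alves (2024) treat Schatten quasi-norms, and their interpolation between parameter counting for a low-rank part and a norm bound for the remainder is close in spirit to our trade-off in $\rho$. Recent work on side information by Agarwal et al. (2026) and Yang and Ma (2026) concerns estimation under more specific observation models.

The ingredients of our proof are known. Lemma 1 is the usual argument for linear prediction in a Euclidean ball. The order of the covering number in Lemma 2 follows from Theorem 1.1 of Hinrichs et al. (2017). We prove the lemma directly by Maurey's empirical method (Pisier, 1981), which Zhang (2002) used for covering linear function classes. Maurer et al. (2014) systematically bound the complexity of a union through its pieces, and for subspace learning they take the pieces from a cover. Our contribution is the observation that a single Frobenius cover recovers the rate of Shamir and Shalev-Shwartz, and the whole theorem of CDH, with no loss. We are not aware of an earlier proof along these lines.

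## 5. Conclusions

The risk bound of CDH follows from a Euclidean generalization bound and one covering estimate. The two branches of its minimum correspond to two covers of the nuclear norm ball: one large ball, or many small ones. Repeated observations need no special treatment, because the second moment bounds hold whether or not the sampled positions are distinct.

## Appendix A. Proofs

### Preliminary Lemmas

We use two standard facts. The first is quoted, and we include the usual short proof of the second. Below, $\sigma_1,\dots,\sigma_m$ are independent uniform signs, independent of all samples.

**Lemma 6 (McDiarmid, 1989)** *Let $\Phi$ be a function of $m$ independent random variables that changes by at most $c$ when any one of them is changed. For $0<\delta<1$, with probability at least $1-\delta$,*
$$\Phi\le\mathbb E\Phi+c\sqrt{m\log(1/\delta)/2}.$$

**Lemma 7 (Contraction)** *Let $a_\alpha,b_\alpha$ be bounded real functions on a nonempty set, with $|a_\alpha(\theta)-a_\alpha(\theta')|\le|b_\alpha(\theta)-b_\alpha(\theta')|$ for all $\alpha,\theta,\theta'$. Then*
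$$\mathbb E\sup_\theta\sum_\alpha\sigma_\alpha a_\alpha(\theta)\le\mathbb E\sup_\theta\sum_\alpha\sigma_\alpha b_\alpha(\theta).$$

**Proof** Replace $a_\alpha$ by $b_\alpha$ one index at a time. Condition on the other signs, and let $h(\theta)$ be the sum of the other terms. Then

$$2\,\mathbb E_{\sigma_\alpha}\sup_\theta\big(h(\theta)+\sigma_\alpha a_\alpha(\theta)\big)=\sup_{\theta,\theta'}\big(h(\theta)+h(\theta')+|a_\alpha(\theta)-a_\alpha(\theta')|\big),$$

where the absolute value is allowed because $\theta$ and $\theta'$ can be exchanged. The right side does not decrease when $a_\alpha$ is replaced by $b_\alpha$. ∎

### Proof of Lemma 1

**Proof** All suprema are over $\{\theta\in\Theta:\|N-A\|_F\le\rho\}$, which we may assume is nonempty. Put $g_\theta(z)=\ell(f_\theta(z),T_z)$ and $\Phi=\sup_\theta\big(R_\ell(f_\theta)-\hat R_\ell(f_\theta)\big)$. Changing one sample changes $\Phi$ by at most $\mathcal B/m$. By Lemma 6, it suffices to show that $\mathbb E\Phi\le2L_\ell(\rho+\mathcal S+\mathcal M\mathcal X\mathcal Y)/\sqrt m$.

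Let $(z'_\alpha)$ be an independent copy of the sample. Then

$$\begin{aligned}m\,\mathbb E\Phi&\le\mathbb E\sup_\theta\sum_\alpha\big(g_\theta(z'_\alpha)-g_\theta(z_\alpha)\big)=\mathbb E\sup_\theta\sum_\alpha\sigma_\alpha\big(g_\theta(z'_\alpha)-g_\theta(z_\alpha)\big)\\&\le2\,\mathbb E\sup_\theta\sum_\alpha\sigma_\alpha g_\theta(z_\alpha)\le2L_\ell\,\mathbb E\sup_\theta\sum_\alpha\sigma_\alpha f_\theta(z_\alpha).\end{aligned}\tag{3}$$

The four steps use Jensen's inequality, the exchangeability of $z_\alpha$ and $z'_\alpha$, subadditivity of the supremum, and Lemma 7.

Let $\Gamma=\sum_\alpha\sigma_\alpha\mathbf e_{i_\alpha}\mathbf e_{j_\alpha}^T$, so that $X^T\Gamma Y=\sum_\alpha\sigma_\alpha\mathbf x_{i_\alpha}\mathbf y_{j_\alpha}^T$. By Cauchy–Schwarz,

$$\begin{aligned}\sum_\alpha\sigma_\alpha f_\theta(z_\alpha)&=\langle A,\Gamma\rangle+\langle N-A+S,\Gamma\rangle+\langle M,X^T\Gamma Y\rangle\\&\le\langle A,\Gamma\rangle+(\rho+\mathcal S)\|\Gamma\|_F+\mathcal M\|X^T\Gamma Y\|_F.\end{aligned}\tag{4}$$

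The signs are independent and centered, so $\mathbb E\Gamma=0$, $\mathbb E\|\Gamma\|_F^2=m$ and $\mathbb E\|X^T\Gamma Y\|_F^2\le m\mathcal X^2\mathcal Y^2$. The last line of (4) does not depend on $\theta$, and its expectation is therefore at most $(\rho+\mathcal S+\mathcal M\mathcal X\mathcal Y)\sqrt m$. Substituting into (3) finishes the proof. ∎

### Proof of Lemma 2

**Proof** If $\rho\ge\mathcal N$, the ball centered at $0$ suffices. Otherwise, rescale so that $\mathcal N=1$ and $\rho<1$.

Let $U$ be a maximal set of unit vectors in $\mathbb R^{n_1}$ with pairwise distances greater than $1/2$. The balls of radius $1/4$ around them are disjoint and lie in a ball of radius $5/4$, so $|U|\le5^{n_1}$. By maximality, every unit vector $\mathbf w$ is within $1/2$ of some $\mathbf u\in U$, which means $\langle\mathbf w,\mathbf u\rangle\ge7/8$. Hence no hyperplane strictly separates a point of norm at most $7/8$ from $U$, and $\operatorname{conv}U$ contains every such point.

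Choose $V\subset\mathbb R^{n_2}$ in the same way, and set

$$\mathcal Z=\{(8/7)^2\,\mathbf u\mathbf v^T:\ \mathbf u\in U,\ \mathbf v\in V\}.$$

By bilinearity, $\operatorname{conv}\mathcal Z$ contains $\mathbf a\mathbf b^T$ whenever $\|\mathbf a\|,\|\mathbf b\|\le1$. By the singular value decomposition, it contains every $N$ with $\|N\|_*\le1$.

Any such $N$ is thus the mean of a random element $Z$ of $\mathcal Z$, and $\|Z\|_F^2=(8/7)^4<2$. Take $k=\lceil2/\rho^2\rceil\le3/\rho^2$ independent copies of $Z$. Then

$$\mathbb E\Big\|N-\frac{Z_1+\dots+Z_k}{k}\Big\|_F^2=\frac{\mathbb E\|Z\|_F^2-\|N\|_F^2}{k}\le\frac2k\le\rho^2.$$

So $N$ is within $\rho$ of some average of $k$ elements of $\mathcal Z$. Use all these averages as centers. There are at most $5^{k(n_1+n_2)}$ of them, and $k\log5\le8/\rho^2$. ∎

### Proof of Lemma 3

**Proof** Since $XX_\mu^\dagger=X_\mu X_\mu^\dagger$ and $YY_\nu^\dagger=Y_\nu Y_\nu^\dagger$, we have $X\hat MY^T=X_\mu\hat MY_\nu^T$. Thus $(\hat M,\,L_0-X\hat MY^T,\,S_0)$ belongs to $\Theta$. It predicts $T$ exactly, so $\hat R_\ell(f^*)=0$.

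Next, $d\|X\|_2^2\ge\|X\|_F^2\ge n_1\gamma^2\mathcal X^2$, which gives

$$\|X_\mu^\dagger\|_2\le\frac1{\mu\|X\|_2}\le\frac{\sqrt d}{\mu\gamma\mathcal X\sqrt{n_1}}.$$

The analogous bound holds for $Y_\nu^\dagger$. Since $\hat M$ has rank at most $d$ and $\|L_0\|_F\le C_L\sqrt{n_1n_2}$,

$$\mathcal M\le\sqrt d\,\|\hat M\|_F\le\sqrt d\,\|X_\mu^\dagger\|_2\|L_0\|_F\|Y_\nu^\dagger\|_2\le\frac{C_Ld^{3/2}}{\mu\nu\gamma^2\mathcal X\mathcal Y}.\qquad∎$$

**Remark.** This computation follows Lemma 4 of CDH, with the Frobenius norm of $L_0$ in place of its nuclear norm. The change also repairs a step there. Their proof uses $\|L_0\|_*\le C_L\sqrt{n_1n_2}$, which fails for a $2\times2$ Hadamard matrix.

### Proof of Theorem 4

**Proof** Fix any cover of $\{N:\|N\|_*\le\mathcal N\}$ by $K$ Frobenius balls of radius $\rho$. Apply Lemma 1 to each ball with failure probability $\delta/K$, and use $\sqrt{a+b}\le\sqrt a+\sqrt b$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies

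$$R_\ell(f_\theta)\le\hat R_\ell(f_\theta)+\frac{Q}{\sqrt m}+\frac{2L_\ell(\mathcal S+\mathcal M\mathcal X\mathcal Y)}{\sqrt m}+\mathcal B\sqrt{\frac{\log(1/\delta)}{2m}},\tag{5}$$

where $Q=2L_\ell\rho+\mathcal B\sqrt{(\log K)/2}$.

The single ball of radius $\mathcal N$ centered at $0$ gives $Q=2L_\ell\mathcal N$. If $\mathcal N>0$, the cover from Lemma 2 with $\rho^2=\mathcal B\mathcal N\sqrt{n_1+n_2}/L_\ell$ gives

$$Q\le2L_\ell\rho+\frac{2\mathcal B\mathcal N\sqrt{n_1+n_2}}{\rho}=4\sqrt{L_\ell\mathcal B\mathcal N\sqrt{n_1+n_2}}.$$

Use the cover with the smaller $Q$, a choice that does not depend on the sample. The theorem follows by applying (5) to $f^*$ and using Lemma 3. ∎

### Proof of Corollary 5

**Proof** For the second branch of the minimum, use $\sqrt{n_1+n_2}\le\sqrt{n_1}+\sqrt{n_2}$ and $16\le36C$. For the other terms, use $\log2>1/2$, $d\ge1$ and $\mu\nu\le1$.

It remains to check that the constant of CDH is at least $4/9$. It enters their proof through the inequality $\mathbb E_\sigma\|\Gamma\|_2\le2.2\,C\sqrt p\,(\sqrt{n_1}+\sqrt{n_2})$, which applies whenever no position is sampled more than $p$ times. Take a $1\times n$ matrix with each position sampled once. Then $\sqrt n\le2.2\,C(1+\sqrt n)$ for all $n$, so $C\ge5/11>4/9$. ∎
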